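# Cancellation of Long Memory across Levels in Online Expectile Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under long memory, expectile estimates at different levels share their largest errors, so a combination of them can converge faster than any single one. We ask how many levels it takes to cancel long memory completely, and whether constant-step stochastic gradient descent (SGD) needs more than batch estimation. Consider a linear process with coefficients $c_j\sim j^{-\beta}\ell(j)$, where $1/(2\beta-1)$ is not an integer and has integer part $R$. For almost every choice of levels, batch estimation needs $R+1$ of them. SGD with optimally chosen learning-rate ratios matches this number if and only if $\beta>2/3$ or the process is Gaussian. For generic innovations it needs exactly $1+\mathsf p(0)+\cdots+\mathsf p(R-1)$ levels, where $\mathsf p$ is the partition function. These results follow from an expansion of the last iterate through all long-memory orders, whose limiting terms we prove to be algebraically independent. The expansion also gives the exact order of every eigenvalue of the cross-level covariance matrix.

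## 1 Introduction

Lee, Zummo and Wu (2026) found that online and batch expectiles respond differently to long memory. Batch estimates at all levels have the same first-order error, which cancels in contrasts. For constant-step SGD with a common learning rate, the limiting covariance has rank equal to the number of distinct population curvatures, so contrasts generally retain that error.

This first-order difference can be removed. If each learning rate is divided by the curvature at its level, the limit has rank one again. However, long memory also produces errors of second, third and higher order, and the number of them above the short-memory scale grows with the strength of the memory. Does tuning make SGD cancel these errors as well as batch estimation does?

We measure this by the number of levels needed before some smooth statistic of the estimates, with nonzero gradient, converges at the short-memory rate. We determine the number for both procedures.

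**Related work.** *Long-memory expansions.* Higher-order expansions of empirical processes of linear sequences are due to Ho and Hsing (1996); see also Wu (2003). Koul and Surgailis (1997) expand batch $M$-estimators of location and obtain limits for their differences from the sample mean. Our Lemma A.1 uses the method of Ho and Hsing, and our batch benchmark is an expansion of Koul–Surgailis type. Joint limits of the multilinear forms involved are given by Bai and Taqqu (2013).

*Constant-step stochastic approximation.* Expansions in the learning rate are available under independence or weak dependence (Aguech et al., 2000; Dieuleveut et al., 2020; Li et al., 2026). Under long memory, Chandak et al. (2026) give finite-time error bounds, and Lee, Zummo and Wu (2026) give the first-order joint law for expectiles. Young equations driven by Hermite processes also arise as homogenization limits (Gehringer and Li, 2020).

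*Vector fields on the line.* Partition numbers are known to occur in free Novikov algebras (Dzhumadil'daev and Löfwall, 2002) and in Lie algebras of generic vector fields on the line (Kirillov et al., 1990). Dotsenko et al. (2026) give recent results on these structures. Our independence proof uses the Lie-bracket approach to reachable sets (Sussmann and Jurdjevic, 1972), with the brackets computed directly.

**Our contributions.**

1. We expand the last iterate, jointly across levels, through every long-memory order and down to its Gaussian short-memory term. The limiting long-memory terms are indexed by integer partitions and satisfy no polynomial relation.
2. We find the order of every eigenvalue of the cross-level covariance. The rank formula of Lee, Zummo and Wu counts the eigenvalues of the largest order.
3. We show that, for $\beta<2/3$, tuned SGD cancels long memory with as few levels as batch estimation only for Gaussian data. Generically, the number it needs grows faster than any power of the batch number.

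**Notation.** We use $\|\cdot\|_p$ for the $L^p$ norm and $\Rightarrow$ for convergence in law. Constants in $\lesssim$ and $\asymp$ may depend on $p$, the model, the levels and the rate ratios, but not on time or on small $\gamma$. A partition $\pi$ is a finite multiset of positive integers, and $|\pi|$ is its sum. We write $\Pi_r$ for the set of partitions with $|\pi|<r$, including the empty one. Thus $|\Pi_r|=\mathsf p(0)+\cdots+\mathsf p(r-1)$.

## 2 Expectile SGD at Several Levels

### 2.1 Long-memory input and SGD recursion

**Assumption 2.1** (Smooth long-memory input).

- **(A1)** $X_t=\sum_{j\ge0}c_j\varepsilon_{t-j}$ with $c_0\ne0$ and $c_j\sim j^{-\beta}\ell(j)$. Here $\ell$ is positive and slowly varying, $1/2<\beta<1$, and $1/(2\beta-1)$ is not an integer.
- **(A2)** The $\varepsilon_t$ are i.i.d. with mean zero, variance one and all moments finite. Their density $f_\varepsilon$ is smooth, and it and each of its derivatives are bounded.

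This assumption is in force throughout. Put
$$
\alpha:=\beta-\tfrac12,\qquad s=s_\gamma:=\gamma^\alpha\ell(1/\gamma),\qquad R:=\lfloor1/(2\alpha)\rfloor .
$$
Then $s^{R+1}\ll\sqrt\gamma\ll s^R$ as $\gamma\downarrow0$, so exactly $R$ powers of $s$ exceed the short-memory scale.

The score at level $\tau\in(0,1)$ is $g_\tau(u):=\{\tau\mathbf 1(u\le0)+(1-\tau)\mathbf 1(u>0)\}u$. Its secant slopes lie in $[\underline\tau,1]$, where $\underline\tau:=\min(\tau,1-\tau)$. The expectile $\theta_\tau^*$ solves $\mathbb Eg_\tau(\theta-X_0)=0$.

Fix distinct levels $\tau_1,\dots,\tau_k$ and multipliers $\kappa_1,\dots,\kappa_k>0$, and run
$$
\theta_t^{(i)}=\theta_{t-1}^{(i)}-\kappa_i\gamma\,g_{\tau_i}(\theta_{t-1}^{(i)}-X_t).\tag{1}
$$
For small $\gamma$, (1) has a unique stationary causal solution in every $L^p$, and other solutions approach it at rate $(1-\kappa_i\gamma\underline\tau_i)^n$ (Lee, Zummo and Wu, 2026, Proposition 2.1). We write $\theta_t\in\mathbb R^k$ for the stationary solution, $\theta^*$ for the vector of targets, and $e_t:=\theta_t-\theta^*$. Our results carry over to the $n$th iterate from a fixed start whenever $n\gamma/\log(1/\gamma)\to\infty$.

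### 2.2 Limiting parameters

Let $m_\tau(x):=\mathbb Eg_\tau(\theta_\tau^*+x-X_0)$, and let $A_\tau:=m_\tau'(0)$ be the population curvature. Define
$$
z_j(\tau):=m_\tau^{(j+1)}(0)/A_\tau,\qquad z^\pi:=\prod_{j\in\pi}z_j,
$$
so that $z_0=z^\emptyset=1$.

**Lemma 2.1** (Marginal regularity). *The density $f$ of $X_0$ and the function $M(\theta):=\int_\theta^\infty xf(x)\,dx$ are positive and analytic. The map $\tau\mapsto\theta_\tau^*$ is an analytic diffeomorphism of $(0,1)$ onto $\mathbb R$. At $\theta=\theta^*_\tau$,*
$$
z_j(\tau)=-\theta f^{(j-1)}(\theta)/M(\theta),\qquad j\ge1.\tag{2}
$$

The proof is in Appendix C.1. The *effective rate* at level $i$ is $a_i:=\kappa_iA_{\tau_i}$, and $\mathsf A$ denotes the set of distinct effective rates. We call the rates *matched* if $\mathsf A$ has one element. For $a\in\mathsf A$, define
$$
b_{a,\pi}:=\big(\mathbf 1(a_i=a)\,z^\pi(\tau_i)\big)_{i=1}^k,\qquad
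d_r:=\dim\operatorname{span}\{b_{a,\pi}:a\in\mathsf A,\ \pi\in\Pi_r\},
$$
with $d_0:=0$.

## 3 Higher-Order Joint Limits

### 3.1 Long-memory factors

Put $H_{t,0}:=1$ and $Z_0(t):=t$. For $1\le j\le R$, let
$$
H_{t,j}:=\sum_{0\le i_1<\dots<i_j}\prod_{l=1}^jc_{i_l}\varepsilon_{t-i_l},\qquad
Z_j(t):=\int_{u_1<\dots<u_j}\int_0^t\prod_{l=1}^j(v-u_l)_+^{-\beta}\,dv\,d\mathbb B(u_1)\cdots d\mathbb B(u_j),
$$
where $\mathbb B$ is a two-sided Brownian motion. The Hermite process $Z_j$ has Hurst index $1-j\alpha>1/2$.

To organize the expansion, we treat the $z_j$ as indeterminates. Let $\mathcal P$ be the real polynomial algebra in $\mathsf z_1,\mathsf z_2,\dots$, modulo all monomials $\mathsf z^\pi$ with $|\pi|\ge R$. Put $\mathsf z_0:=1$ and
$$
\phi(u):=\sum_{n=0}^{R-1}\mathsf z_n\frac{u^{n+1}}{(n+1)!}.
$$
For $x=\sum_{\pi\in\Pi_R}x_\pi\mathsf z^\pi\in\mathcal P$ and $0\le j\le R$, define real polynomials $Q_{\pi,j}$ by
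$$
\sum_{\pi\in\Pi_R}Q_{\pi,j}(x)\,\mathsf z^\pi=\mathbf 1(j=0)\,x-(-1)^j\phi^{(j)}(x).\tag{3}
$$
Give the variable $x_\pi$ the *weight* $|\pi|+1$. Then $Q_{\pi,j}$ is homogeneous of weight $|\pi|+1-j$ and involves only those $x_{\pi'}$ with $|\pi'|<|\pi|$.

By induction on $|\pi|$, we can therefore define
$$
y_{a,\pi,t}:=a\gamma\sum_{v\le t}(1-a\gamma)^{t-v}\sum_{j=0}^RQ_{\pi,j}(y_{a,v-1})H_{v,j},\tag{4}
$$
$$
Y_{a,\pi}(t):=a\sum_{j=0}^R\int_{-\infty}^te^{-a(t-v)}Q_{\pi,j}(Y_a(v))\,dZ_j(v).\tag{5}
$$
Here $y_{a,v}$ and $Y_a(v)$ collect the coordinates $\pi\in\Pi_R$. The integrals are Young integrals, taken as $L^p$ limits of Riemann sums. Write $Y:=(Y_{a,\pi}(0))_{a\in\mathsf A,\pi\in\Pi_R}$.

The short-memory part of the score and its filtered version are
$$
\zeta_t^{(i)}:=g_{\tau_i}(\theta_{\tau_i}^*-X_t)-\sum_{j=1}^R(-1)^jm_{\tau_i}^{(j)}(0)H_{t,j},\qquad
w_t^{(i)}:=-\kappa_i\gamma\sum_{v\le t}(1-a_i\gamma)^{t-v}\zeta_v^{(i)}.
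$$
Both vanish if $\tau_i=1/2$.

### 3.2 The last-iterate expansion

**Theorem 3.1** (Expansion through all long-memory orders). *For every $p\ge2$,*
$$
\Big\|e_0-\sum_{a\in\mathsf A}\sum_{\pi\in\Pi_R}y_{a,\pi,0}\,b_{a,\pi}-w_0\Big\|_p\lesssim s^{R+1}=o(\sqrt\gamma).\tag{6}
$$
*Moreover, with convergence of all moments,*
$$
\Big(\big(s^{-|\pi|-1}y_{a,\pi,0}\big)_{a,\pi},\ \gamma^{-1/2}w_0\Big)\Rightarrow(Y,G),\qquad G_i:=-\kappa_i\int_{-\infty}^0e^{a_iv}\,dW_i(v).\tag{7}
$$
*Here $(\mathbb B,W)$ is a Brownian motion whose covariance is the long-run covariance of $(\varepsilon_t,\zeta_t)$.*

The proof, in Appendix A, shows that the proposed expansion satisfies (1) up to a small forcing term. Contraction then controls its distance from the true iterate.

### 3.3 Algebraic independence and the covariance spectrum

A nonlinear statistic could exploit a polynomial relation among the factors. The next theorem shows that there is none.

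**Theorem 3.2** (Algebraic independence). *No nonzero real polynomial $P$ satisfies $P(Y)=0$ almost surely. Conditionally on $\mathbb B$, the Gaussian vector $(G_i)_{i:\tau_i\ne1/2}$ is nondegenerate.*

A vector in a finite sum of Wiener chaoses has a density exactly when no nonzero polynomial annihilates it (Nourdin, Nualart and Poly, 2013, Theorem 3.1). Hence $Y$ has a joint density.

**Corollary 3.1** (Covariance spectrum). *Uniformly in $v\in\mathbb R^k$, as $\gamma\downarrow0$,*
$$
\operatorname{Var}(v^\top e_0)\asymp\gamma|v|^2+\sum_{a\in\mathsf A}\sum_{\pi\in\Pi_R}s^{2|\pi|+2}(v^\top b_{a,\pi})^2.\tag{8}
$$
*For $1\le r\le R$, exactly $d_r-d_{r-1}$ eigenvalues of $\operatorname{Cov}(e_0)$ have order $s^{2r}$. The remaining $k-d_R$ have order $\gamma$.*

Both results are proved in Appendix B. With a common learning rate, $d_1$ is the number of distinct curvatures, in agreement with Lee, Zummo and Wu.

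## 4 Cancellation of Long Memory

### 4.1 Memory-free statistics

A *regular statistic* is a smooth real function $T$, defined near $\theta^*$, with $\nabla T(\theta^*)\ne0$. It may depend on the law of the data, but not on $\gamma$ or the sample size. The gradient condition excludes artificial gains, such as raising an error to a high power.

Let $\hat\theta_n$ be the vector of batch expectiles of $X_1,\dots,X_n$. We call $T$ *memory-free* for SGD, or for batch estimation, if respectively
$$
T(\theta_0)-T(\theta^*)=O_P(\sqrt\gamma)\qquad\text{or}\qquad T(\hat\theta_n)-T(\theta^*)=O_P(n^{-1/2}).
$$
Viewing the $z^\pi$ as functions on $(0,1)$, put
$$
N_r:=\dim\operatorname{span}\{z^\pi:\pi\in\Pi_r\}.
$$

**Theorem 4.1** (Number of levels needed).

1. *For any levels and multipliers, SGD has a memory-free regular statistic if and only if $k>d_R$. In that case it has a linear one, with a nondegenerate Gaussian limit at scale $\sqrt\gamma$.*
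2. *For Lebesgue-almost every $(\tau_1,\dots,\tau_k)$, SGD has a memory-free regular statistic for some multipliers if and only if $k>N_R$. Matched rates then suffice.*
3. *For almost every $(\tau_1,\dots,\tau_k)$, batch estimation has a memory-free regular statistic if and only if $k>R$.*

The two procedures have different geometry. Up to short-memory errors, batch estimates lie on a surface of dimension at most $R$, and a nonlinear statistic can be constant on that surface. The long-memory part of the SGD error spreads over all $d_R$ of its directions, so nonlinearity does not help.

### 4.2 Comparison with batch expectiles

It remains to compare $N_R$ with $R$.

**Theorem 4.2** (Gaussian characterization and generic count).

1. *For all $r\ge1$, $r\le N_r\le|\Pi_r|$. In particular, $N_1=1$ and $N_2=2$.*
2. *For $r\ge3$, $N_r=r$ if and only if $\varepsilon_0$ is Gaussian.*
3. *Given $(c_j)$, there is a density $f_\circ$ satisfying (A2) with the following property. For every $f_\varepsilon$ satisfying (A2) and all but finitely many $t\in[0,1]$, the innovation density $(1-t)f_\varepsilon+tf_\circ$ gives $N_r=|\Pi_r|$ for all $r\le R$.*

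Theorems 4.1 and 4.2 are proved in Appendix C. Since $R\le2$ exactly when $\beta>2/3$, they answer our question: **tuned SGD cancels long memory with as few levels as batch estimation if and only if $\beta>2/3$ or the data are Gaussian.**

We call an innovation law *generic* if $N_R=|\Pi_R|$. By part 3, arbitrarily small contaminations make any admissible law generic. For such a law, with matched rates and almost every choice of $k\ge|\Pi_R|$ levels, $\operatorname{Cov}(e_0)$ has exactly $\mathsf p(r-1)$ eigenvalues of order $s^{2r}$ for each $r\le R$.

## 5 Examples

*Equal curvatures.* Take a common learning rate $\gamma$ and levels $\tau_1<1/2<\tau_2$ with the same curvature $A$. The first-order limit of the contrast is then zero. For $R\ge2$, the chain rule for Young integrals applied to (5) gives
$$
Y_{A,(1)}(0)=\tfrac12Y_{A,\emptyset}(0)^2-A\int_{-\infty}^0e^{Av}\,dZ_2(v).
$$
Theorem 3.1 yields
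$$
\frac{e_0^{(2)}-e_0^{(1)}}{s^2}\Rightarrow\{z_1(\tau_2)-z_1(\tau_1)\}\,Y_{A,(1)}(0)\quad(\beta<3/4),\qquad
\frac{e_0^{(2)}-e_0^{(1)}}{\sqrt\gamma}\Rightarrow G_2-G_1\quad(\beta>3/4).
$$
Both limits are nondegenerate, by Theorem 3.2 and because $z_1(\tau_2)<0<z_1(\tau_1)$.

*Gaussian data.* Here $z^\pi$ is a polynomial of degree $|\pi|$ in $\theta_\tau^*$. With matched rates and any $R+1$ levels, the divided difference $\sum_ie_0^{(i)}\big/\prod_{l\ne i}(\theta_{\tau_i}^*-\theta_{\tau_l}^*)$ is therefore memory-free.

*Generic data.* The table gives the number of levels needed.

| Range of $\beta$ | $R$ | Batch, or SGD on Gaussian data | SGD on generic data |
|---|---|---|---|
| $(3/4,\,1)$ | 1 | 2 | 2 |
| $(2/3,\,3/4)$ | 2 | 3 | 3 |
| $(5/8,\,2/3)$ | 3 | 4 | 5 |
| $(3/5,\,5/8)$ | 4 | 5 | 8 |
| $(7/12,\,3/5)$ | 5 | 6 | 13 |
| $(6/11,\,11/20)$ | 10 | 11 | 98 |

By the Hardy–Ramanujan formula, the logarithm of the last column has order $\sqrt R$.

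## 6 Conclusion

Matched learning rates let SGD cancel the first two long-memory orders with as few levels as batch estimation. From the third order on, the recursion creates additional random factors. For non-Gaussian data these cost additional levels, even if the rate ratios and the statistic are chosen with full knowledge of the model.

The results concern the last iterates of (1) with fixed rate ratios, and say nothing about other one-pass algorithms. Our innovation assumptions are stronger than those needed at first order. We have not treated integer values of $1/(2\beta-1)$, where the slowly varying factor affects the last order.

# Appendix

Write $\mathcal F_t:=\sigma(\varepsilon_v:v\le t)$, $P_t:=\mathbb E[\,\cdot\mid\mathcal F_t]-\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$ and $X_{t,n}:=\sum_{i\ge n}c_i\varepsilon_{t-i}$. Moment bounds are asserted for every $p\ge2$. When one level is considered, we drop its index.

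## A Proofs for the Expansion

### A.1 Reduction of the score

Put
$$
K_n(x):=\mathbb Eg\Big(\theta^*+x-\sum_{i<n}c_i\varepsilon_{-i}\Big).
$$
The function $K_1''$ is $(1-2\tau)$ times a translate of the density of $c_0\varepsilon_0$, and each $K_n$ with $n\ge1$ is an average of translates of $K_1$. Hence $\sup_{n\ge1}\|K_n^{(q)}\|_\infty<\infty$ for every $q\ge1$. For $q\ge0$, define
$$
\zeta_{t,q}:=K_1^{(q)}(-X_{t,1})-\sum_{j=0}^R(-1)^jm^{(q+j)}(0)H_{t,j}.
$$

**Lemma A.1.** *Let $\eta_t$ be $\zeta_t$ or $\zeta_{t,q}$. Then $\mathbb E\eta_0=0$ and $\sum_n\|P_{-n}\eta_0\|_p<\infty$. For deterministic $\lambda_t$,*
$$
\Big\|\sum_t\lambda_t\eta_t\Big\|_p\lesssim\Big(\sum_t\lambda_t^2\Big)^{1/2}.\tag{9}
$$
*For $\zeta_{t,q}$, the bounds remain valid, uniformly in $|x|\le1$, when $\theta^*$ is replaced by $\theta^*+x$ in $K_1$ and $m$.*

*Proof.* Choose $\alpha'<\alpha$ with $(R+1)\alpha'>1/2$, so that $|c_n|\lesssim n^{-1/2-\alpha'}$. Let $H_j^{[n]}:=\mathbb E[H_{0,j}\mid\mathcal F_{-n}]$. For $n\ge1$ and $-1\le J\le R$, put
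$$
\rho_n(q,J):=K_n^{(q)}(-X_{0,n})-\sum_{j=0}^J(-1)^jm^{(q+j)}(0)H_j^{[n]}.
$$
For $J\ge0$ this is a centered reverse martingale, so it tends to zero in $L^p$.

We have $H_j^{[n]}-H_j^{[n+1]}=c_n\varepsilon_{-n}H_{j-1}^{[n+1]}$. Since $\mathbb E\varepsilon_0=0$, we also have $\|K_n^{(q)}-K_{n+1}^{(q)}\|_\infty\lesssim c_n^2$. Taylor's formula therefore gives, for $J\ge0$,
$$
\rho_n(q,J)-\rho_{n+1}(q,J)=-c_n\varepsilon_{-n}\,\rho_{n+1}(q+1,J-1)+O\big(c_n^2(1+\varepsilon_{-n}^2)\big).
$$
The variables $\rho_n(q+1,-1)$ are uniformly bounded. Induction on $J=0,\dots,R$ now yields
$$
\|\rho_n(q,J)-\rho_{n+1}(q,J)\|_p\lesssim n^{-1/2-(J+1)\alpha'},\qquad\|\rho_n(q,J)\|_p\lesssim n^{-(J+1)\alpha'}.
$$
The first bound absorbs $c_n^2$ because $J\alpha'<1/2$. The second follows from the first by Burkholder's inequality.

For $J=R$, the differences are $P_{-n}\zeta_{0,q}$, and their norms are summable. Also $P_{-n}\zeta_0=P_{-n}\zeta_{0,0}$ for $n\ge1$. To obtain (9), apply Burkholder's inequality to $\sum_t\lambda_tP_{t-n}\eta_t$ and sum over $n$. The derivative bounds used are translation invariant, which gives the last assertion. ∎

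### A.2 A discrete Young calculus

Fix $h\in(1/2,1-R\alpha)$, and consider random sequences depending on $\gamma$. Call $u$ a *path of size* $\sigma$ if
$$
\|u_t\|_p\lesssim\sigma,\qquad\|u_{t+n}-u_t\|_p\lesssim\sigma(\gamma n)^h.
$$
Call $\eta$ a *noise of size* $\sigma$ if
$$
\Big\|\gamma\sum_{v=t+1}^{t+n}\eta_v\Big\|_p\lesssim\sigma(\gamma n)^h.
$$
In both cases the bounds are required for all $p$, uniformly in $t$ and $1\le n\le1/\gamma$. Write $(\mathcal E_a\eta)_t:=a\gamma\sum_{v\le t}(1-a\gamma)^{t-v}\eta_v$.

**Lemma A.2.** *Let $u$ be a path of size $\sigma$ and $\eta$ a noise of size $\sigma'$.*

1. *A product of paths is a path whose size is the product of their sizes.*
2. *The sequence $u_{t-1}\eta_t$ is a noise of size $\sigma\sigma'$. For $n\le1/\gamma$,*
$$
\Big\|\gamma\sum_{v=t+1}^{t+n}(u_{v-1}-u_t)\eta_v\Big\|_p\lesssim\sigma\sigma'(\gamma n)^{2h}.\tag{10}
$$
3. *The sequence $\mathcal E_a\eta$ is a path of size $\sigma'$.*

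*Proof.* Part 1 is Hölder's inequality. For part 2, we use the splitting argument of Young (1936). Let $\Delta(t,n)$ be the expression inside the norm in (10). Then $\Delta(t,1)=0$ and
$$
\Delta(t,n+n')=\Delta(t,n)+\Delta(t+n,n')+(u_{t+n}-u_t)\,\gamma\sum_{v=t+n+1}^{t+n+n'}\eta_v.
$$
Let $\delta_l$ be the supremum of $\|\Delta(t,n)\|_p$ over $t$ and $n\le\min(2^l,1/\gamma)$. The identity gives $\delta_{l+1}\le2\delta_l+C\sigma\sigma'(\gamma2^l)^{2h}$. Since $2h>1$, this proves (10) and hence part 2.

For part 3, cut the series into blocks of length $\lfloor1/\gamma\rfloor$. Summation by parts bounds the norm of block $l$ by $C\sigma'e^{-al/2}$. The increment bound follows from $(\mathcal E_a\eta)_t-(\mathcal E_a\eta)_{t-1}=a\gamma\{\eta_t-(\mathcal E_a\eta)_{t-1}\}$. ∎

We use three kinds of noise.

- A sequence with $L^p$ norms $O(\sigma)$ is a noise of size $\sigma$.
- A sequence whose sums over $n$ consecutive terms are $O(\sigma\sqrt n)$ in $L^p$ is a noise of size $\sigma s^R$. Indeed, $\gamma\sqrt n\le\gamma^{1-h}(\gamma n)^h$ and $\gamma^{1-h}\lesssim s^R$. By (9), $\zeta_t$ and $\zeta_{t,q}$ have size $s^R$.
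- For $0\le j\le R$, the sequence $H_{t,j}$ is a noise of size $s^j$.

To verify the last claim for $j\ge1$, note that
$$
|\operatorname{Cov}(H_{0,j},H_{n,j})|\le\Big(\sum_i|c_ic_{i+n}|\Big)^j\lesssim n^{-2j\alpha}\ell(n)^{2j}.
$$
Karamata's theorem gives $\|\sum_{t=1}^nH_{t,j}\|_2\lesssim n^{1-j\alpha}\ell(n)^j$. Applying Burkholder's inequality $j$ times to this multilinear form gives the same bound in $L^p$. Potter's bound and $h<1-j\alpha$ complete the claim.

By Lemma A.2 and the homogeneity of $Q_{\pi,j}$, induction shows that $y_{a,\pi}$ is a path of size $s^{|\pi|+1}$. Also, $w$ is a path of size $s^R$.

In continuous time, $\|Z_j(t)-Z_j(t')\|_p\lesssim|t-t'|^h$ for $|t-t'|\le1$. The same splitting argument, applied to dyadic Riemann sums, constructs the integrals (5) in every $L^p$. It also gives the analogues of Lemma A.2, with the interval length in place of $\gamma n$.

### A.3 Proof of Theorem 3.1

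**Step 1: An approximate solution.** Fix a level, with $a=\kappa A$. Put
$$
u_t:=\sum_{\pi\in\Pi_R}z^\pi(\tau)\,y_{a,\pi,t},\qquad\tilde e_t:=u_t+w_t.
$$
Both are adapted paths of size $s$. Write $\equiv$ for equality up to a noise of size $s^{R+1}$. Then
$$
\begin{aligned}
g(\theta^*+\tilde e_{t-1}-X_t)-g(\theta^*-X_t)
&\equiv K_1(\tilde e_{t-1}-X_{t,1})-K_1(-X_{t,1})\\
&\equiv\sum_{q=1}^R\frac{\tilde e_{t-1}^{\,q}}{q!}K_1^{(q)}(-X_{t,1})\\
&\equiv\sum_{q=1}^R\sum_{j=0}^R\frac{(-1)^j}{q!}m^{(q+j)}(0)\,\tilde e_{t-1}^{\,q}H_{t,j}.
\end{aligned}
$$
The first line discards a martingale difference bounded by $2|\tilde e_{t-1}|$, whose partial sums are $O(s\sqrt n)$. The second discards a Taylor remainder of order $|\tilde e_{t-1}|^{R+1}$. The third discards the noises $\tilde e_{t-1}^{\,q}\zeta_{t,q}$, of size $s^{q+R}$.

Terms with $q+j>R$ are negligible. Replacing $\tilde e$ by $u$ changes a term by a noise of size $s^{R+q+j-1}$, which is negligible unless $(q,j)=(1,0)$. Adding $g(\theta^*-X_t)$ gives
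$$
g(\theta^*+\tilde e_{t-1}-X_t)\equiv\zeta_t+Aw_{t-1}+A\sum_{n=0}^{R-1}z_n\sum_{j=0}^{n+1}\frac{(-1)^ju_{t-1}^{n+1-j}}{(n+1-j)!}H_{t,j}.
$$
Expand the powers of $u$ formally in the monomials $z^\pi$. The coefficient of $z^\pi$ in the double sum is a noise of size $s^{|\pi|+1}$, so monomials with $|\pi|\ge R$ may be dropped. By (3) and (4), what remains of the right side is
$$
\zeta_t+Aw_{t-1}+A\sum_{\pi\in\Pi_R}z^\pi\Big(y_{a,\pi,t-1}-\sum_jQ_{\pi,j}(y_{a,t-1})H_{t,j}\Big)=-\frac{\tilde e_t-\tilde e_{t-1}}{\kappa\gamma}.
$$
Thus, for a stationary noise $\eta$ of size $s^{R+1}$,
$$
\tilde e_t=\tilde e_{t-1}-\kappa\gamma\,g(\theta^*+\tilde e_{t-1}-X_t)+a\gamma\eta_t.
$$

**Step 2: Stability.** Put $r_t:=\tilde e_t-e_t-(\mathcal E_a\eta)_t$. For a secant slope $B_t\in[\underline\tau,1]$ of $g$,
$$
r_t=(1-\kappa\gamma B_t)r_{t-1}+\gamma(a-\kappa B_t)(\mathcal E_a\eta)_{t-1}.
$$
Stationarity and Lemma A.2 give $\|r_0\|_p\le(1-\kappa\gamma\underline\tau)\|r_0\|_p+C\gamma s^{R+1}$. This proves (6).

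**Step 3: Convergence of the inputs.** Let $D_t:=\sum_{n\ge0}P_t\zeta_{t+n}\in\mathbb R^k$. Summability of the projections implies $\|\sum_{t=1}^n(\zeta_t-D_t)\|_2=o(\sqrt n)$ (Wu, 2007, Theorem 1). By the martingale central limit theorem, the partial sums of $\sqrt\gamma(\varepsilon_t,\zeta_t)$ on the time scale $1/\gamma$ converge to $(\mathbb B,W)$ in finite-dimensional distributions. The limit has the covariance of $(\varepsilon_0,D_0)$.

The corresponding partial sums of $\gamma s^{-j}H_{t,j}$ are off-diagonal multilinear forms in the $\sqrt\gamma\varepsilon_t$. Since $2j\alpha<1$, their rescaled kernels converge in $L^2(\mathbb R^j)$ to those of $Z_j$ (Giraitis et al., 2012, proof of Theorem 4.8.2; Bai and Taqqu, 2013, proof of Theorem 3.5).

Approximate the limiting kernels by off-diagonal step functions. This approximates the forms in $L^2$ by fixed polynomials in finitely many increments of the innovation sums. Hence they converge to the $Z_j$, jointly with $(\mathbb B,W)$.

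**Step 4: Convergence of the factors.** We prove joint finite-dimensional convergence of $s^{-|\pi|-1}y_{a,\pi,\lfloor t/\gamma\rfloor}$ by induction on $|\pi|$. Keeping only the last $\lfloor L/\gamma\rfloor$ terms of (4) changes the normalized variable by $O(e^{-aL})$ in $L^p$.

Split the retained window into blocks of length about $\delta/\gamma$. Freeze the integrand, including the exponential weight, at the start of each block. By (10), the total error is $O(L\delta^{2h-1})$.

The resulting sum is a polynomial, with convergent coefficients, in finitely many lower-order factors and input increments. It converges to the corresponding Riemann sum for (5). Letting $\delta\downarrow0$ and then $L\to\infty$ completes the induction.

For $w_0/\sqrt\gamma$, approximate the exponential weights by step functions and use (9). All the normalized variables are bounded in every $L^p$, so their moments converge. ∎

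## B Proofs for Algebraic Independence

### B.1 Proof of Theorem 3.2

**Step 1: Reduction to a control system.** Let $\mathcal C_r$ be the sum of the Wiener chaoses of $\mathbb B$ of order at most $r$. Fix $\xi\in C_c^\infty(\mathbb R)$, and put
$$
\psi(u):=\frac1{\Gamma(\beta)\Gamma(1-\beta)}\int_0^\infty v^{\beta-1}\xi'(u-v)\,dv.
$$
This function is bounded, vanishes on a left half-line, and is $O(u^{\beta-2})$ at $+\infty$. Hence $\psi\in L^2$. The beta integral gives $\int(v-u)_+^{-\beta}\psi(u)\,du=\xi(v)$.

For $F\in\mathcal C_r$ with $r$th chaos kernel $F_r$, define
$$
\operatorname{top}_r(F):=\langle F_r,\psi^{\otimes r}\rangle.
$$
This functional is $L^2$-continuous. By the product formula for multiple integrals, $\operatorname{top}_{r+r'}(FF')=\operatorname{top}_r(F)\operatorname{top}_{r'}(F')$ for $F'\in\mathcal C_{r'}$. Moreover,
$$
\operatorname{top}_j(Z_j(t))=\frac1{j!}\int_0^t\xi(v)^j\,dv.\tag{11}
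$$

Apply these facts to the Riemann sums for (5). By induction, $Y_{a,\pi}(t)\in\mathcal C_{|\pi|+1}$, and $x_{a,\pi}(t):=\operatorname{top}_{|\pi|+1}(Y_{a,\pi}(t))$ satisfies (5) with $\xi^j\,dv/j!$ in place of $dZ_j$. By (3) and Taylor's formula, $x_a:=\sum_\pi x_{a,\pi}\mathsf z^\pi$ solves
$$
\dot x_a=-a\,\phi(x_a-\xi),\qquad a\in\mathsf A,\tag{12}
$$
and vanishes to the left of the support of $\xi$.

Suppose that $P(Y)=0$ almost surely with $P\ne0$, and let $P_*$ be the part of $P$ of highest weight $r$. Applying $\operatorname{top}_r$ gives $P_*(x(0))=0$.

The system (12) is triangular, so dominated convergence extends this identity to step functions $\xi$ of bounded support. Let $S\subset\mathcal P^{\mathsf A}$ be the set of points $x(0)$ reached with such $\xi$. Let $\mathcal I$ be the ideal of real polynomials vanishing on $S$. It suffices to prove that $\mathcal I=0$.

**Step 2: Vector fields preserving the ideal.** For $q\in\mathcal P[u]$, write $q(x_a)\partial_a$ for the vector field on $\mathcal P^{\mathsf A}$ whose $a$th component is $q(x_a)$ and whose other components vanish. Since $\mathcal P$ is commutative,
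$$
[q\,\partial_a,\tilde q\,\partial_a]=(q\tilde q'-q'\tilde q)\,\partial_a.
$$
Fields with different indices $a$ commute.

The polynomial vector fields that map $\mathcal I$ into itself form a real Lie algebra $\mathfrak g$. The set $S$ is forward invariant under (12) with any constant input $c$. Differentiating along this flow shows that $\sum_aa\,\phi(x_a-c)\partial_a\in\mathfrak g$ for every real $c$. Comparing powers of $c$,
$$
V_j:=\sum_aa\,\phi^{(j)}(x_a)\,\partial_a\in\mathfrak g,\qquad0\le j\le R.
$$

**Step 3: Linearizing the drift.** Define
$$
\chi(u):=u\exp\int_0^u\Big(\frac1{\phi(v)}-\frac1v\Big)dv=u-\tfrac12\mathsf z_1u^2+\cdots.
$$
The $\mathsf z_j$ with $j\ge1$ are nilpotent, so $\chi\in\mathcal P[u]$. It equals $u$ modulo nilpotents and therefore has a polynomial inverse. It also satisfies $\chi'\phi=\chi$.

In the coordinates $\tilde x_a:=\chi(x_a)$ we have $V_j=\sum_aa\,v_j(\tilde x_a)\partial_a$, where $v_j\circ\chi=\chi'\phi^{(j)}$. Consequently $v_0(u)=u$ and, for $j\ge1$,
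$$
v_j(0)=\mathsf z_{j-1},\qquad v_j'(0)=\omega_j:=\mathsf z_j-\mathsf z_1\mathsf z_{j-1}.
$$

For $q\in\mathcal P$, the field $q\tilde x_a^n\partial_a$ is an eigenvector of $[V_0,\cdot\,]$ with eigenvalue $a(n-1)$. Each $V_j$ is a finite sum of such fields, so its component in each eigenspace belongs to $\mathfrak g$. The eigenvalue $-a$ occurs only for $n=0$ and index $a$. The eigenvalue $0$ occurs only for $n=1$. Therefore, for $1\le j\le R$,
$$
\mathsf z_{j-1}\partial_a\in\mathfrak g\quad\text{for each }a,\qquad\sum_aa\,\omega_j\tilde x_a\partial_a\in\mathfrak g.\tag{13}
$$

**Step 4: All constant fields occur.** Fix $a$, and let $\mathcal M:=\{q\in\mathcal P:q\,\partial_a\in\mathfrak g\}$. By (13), this real subspace contains $\mathsf z_0,\dots,\mathsf z_{R-1}$. Bracketing with the second field in (13) shows that $\omega_j\mathcal M\subset\mathcal M$.

Grade $\mathcal P$ by $\deg\mathsf z^\pi=|\pi|$. Modulo the homogeneous ideal generated by the $\omega_j$, we have $\mathsf z_j=\mathsf z_1^j$, and hence $\mathsf z^\pi=\mathsf z_{|\pi|}$. Thus
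$$
\mathsf z^\pi=\mathsf z_{|\pi|}+\sum_{j=2}^{|\pi|}\omega_jq_j,
$$
with $q_j$ homogeneous of degree $|\pi|-j$. Induction on $|\pi|$ gives $\mathcal M=\mathcal P$.

So $\mathcal I$ is closed under every partial derivative in the new coordinates. If it were nonzero, it would contain a nonzero constant. This is impossible because $0\in S$. The first assertion follows.

**Step 5: The Gaussian term.** Let $I:=\{i:\tau_i\ne1/2\}$. We show that $\varepsilon_0$ and $(D_0^{(i)})_{i\in I}$ are linearly independent. At a given level,
$$
P_0\,g(\theta^*-X_n)=K_n(-X_{n,n+1}-c_n\varepsilon_0)-K_{n+1}(-X_{n,n+1}),
$$
and $P_0H_{n,j}$ is $\varepsilon_0$ times an $\mathcal F_{-1}$-measurable variable.

For $n\ge1$, subtract from $x\mapsto K_n(-X_{n,n+1}-c_nx)$ its first-order Taylor polynomial at zero. The remainders have second derivatives $O(c_n^2)$, so their sum is a $C^2$ function, and the sum converges in $L^2$ at $x=\varepsilon_0$. Affine functions of $\varepsilon_0$ with $\mathcal F_{-1}$-measurable coefficients form a closed subspace of $L^2$. It follows that
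$$
D_0^{(i)}=g_{\tau_i}(\theta_{\tau_i}^*-X_{0,1}-c_0\varepsilon_0)+F_i(\varepsilon_0),
$$
where $F_i$ is an $\mathcal F_{-1}$-measurable random $C^2$ function.

Suppose that $\sum_{i\in I}v_iD_0^{(i)}=c\,\varepsilon_0$. For almost every past, continuity makes this an identity in the value of $\varepsilon_0$ on the open set $\{f_\varepsilon>0\}$. Since $f(\theta^*_{\tau_i})>0$, the point $(\theta_{\tau_i}^*-X_{0,1})/c_0$ lies in that set with positive probability. Only the $i$th term has a kink there, so $v_i=0$. Then $c=0$ as well.

Hence $(W_i)_{i\in I}$ is a vector multiple of $\mathbb B$ plus an independent Brownian motion with positive definite covariance $\Omega$. For nonzero $v\in\mathbb R^I$, put $q_i(t):=v_i\kappa_ie^{a_it}$. Then
$$
\operatorname{Var}\Big(\sum_{i\in I}v_iG_i\Bigm|\mathbb B\Big)=\int_{-\infty}^0q(t)^\top\Omega\,q(t)\,dt>0.\qquad∎
$$

### B.2 Proof of Corollary 3.1

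The vector $Y$ is a function of $\mathbb B$. By Theorem 3.2, $(Y,(G_i)_{i\in I})$ therefore has positive definite covariance. Moment convergence in (7) gives, uniformly in $v$,
$$
\operatorname{Var}\Big(\sum_{a,\pi}y_{a,\pi,0}\,v^\top b_{a,\pi}+v^\top w_0\Big)\asymp\sum_{a,\pi}s^{2|\pi|+2}(v^\top b_{a,\pi})^2+\gamma\sum_{i\in I}v_i^2.
$$
At most one index lies outside $I$, and $\sum_ab_{a,\emptyset}=(1,\dots,1)^\top$. Since $s^2\gg\gamma$, the right side is comparable to that of (8). The remainder in (6) contributes $o(\sqrt\gamma)|v|$ to the standard deviation. This proves (8).

Let $E_r$ be the span defining $d_r$. The form (8) is $\gtrsim s^{2r}|v|^2$ on $E_r$ and $\lesssim s^{2r}|v|^2$ on $E_{r-1}^\perp$. It is $\gtrsim\gamma|v|^2$ everywhere and $\lesssim\gamma|v|^2$ on $E_R^\perp$. The Courant–Fischer theorem gives the orders of the eigenvalues. ∎

## C Proofs for Cancellation

### C.1 Proof of Lemma 2.1

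The characteristic function of $\varepsilon_0$ satisfies $|\hat f_\varepsilon(v)|\le1-c\min(v^2,1)$ for some $c>0$. Since $\beta<1$, there is $\delta>0$ such that
$$
|\hat f(u)|\le\exp\big(-c\,\#\{j:|c_ju|\ge1\}\big)\lesssim\exp(-|u|^{1+\delta}).\tag{14}
$$
The same bound holds for $X_{0,1}$, so both variables have entire densities. In particular, $X_{0,1}$ charges every interval. Convolving with the density of $c_0\varepsilon_0$ gives $f>0$, and then $M>0$ because $\mathbb EX_0=0$.

The score equation reads $\tau/(1-\tau)=\mathbb E(\theta-X_0)_+/\mathbb E(X_0-\theta)_+$. The right side is analytic, has positive derivative, and has range $(0,\infty)$. The same equation can be written as $A_\tau\theta=(2\tau-1)M(\theta)$. Together with $m_\tau^{(j+1)}(0)=(1-2\tau)f^{(j-1)}(\theta)$, this gives (2). ∎

### C.2 Proof of Theorem 4.2

We regard the $z_j$ as functions of $\theta\in\mathbb R$ through (2).

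**Step 1: General bounds.** The upper bound is immediate. Suppose that $\sum_{j<r}\lambda_jz_j=0$. Evaluating at $\theta=0$ gives $\lambda_0=0$. Then $\sum_{j\ge1}\lambda_jf^{(j-1)}=0$, and the Fourier transform shows that every $\lambda_j$ vanishes. So $z_0,\dots,z_{r-1}$ are linearly independent, and $N_r\ge r$.

We also have $N_{r+1}>N_r$. Otherwise the span defining $N_r$ would be stable under multiplication by $z_1$. It would then contain all powers of this nonconstant continuous function, and these are linearly independent.

**Step 2: The Gaussian characterization.** If $X_0\sim\mathcal N(0,\sigma^2)$, then $M=\sigma^2f$. So $z_j$ is a polynomial of exact degree $j$, and $N_r=r$.

Conversely, let $N_r=r$ for some $r\ge3$. Step 1 gives $N_3=3$, so
$$
z_1^2=\lambda_0+\lambda_1z_1+\lambda_2z_2.
$$
Again $\lambda_0=0$. Since $z_1=M'/M$ and $z_2=z_1f'/f$, we obtain
$$
M'/M=\lambda_1+\lambda_2f'/f.
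$$
The function $M$ tends to zero at both ends of the line, so $\lambda_2\ne0$. Hence $f=CM^\nu e^{\rho\theta}$ for some $C>0$ and real $\nu,\rho$. This gives $M^{-\nu}M'=-C\theta e^{\rho\theta}$. Integrating over each half-line,
$$
C\int_0^\infty xe^{\rho x}\,dx=\int_0^{M(0)}u^{-\nu}\,du=C\int_0^\infty xe^{-\rho x}\,dx.
$$
If $\rho\ne0$, exactly one of the outer integrals is finite, which is impossible. So $\rho=0$, all three integrals diverge, and $\nu\ge1$.

If $\nu>1$, then $M(\theta)\asymp\theta^{-2/(\nu-1)}$ as $\theta\to\infty$. This contradicts the finiteness of all moments. Thus $\nu=1$ and $f\propto e^{-C\theta^2/2}$. Cramér's decomposition theorem, applied to $X_0=c_0\varepsilon_0+X_{0,1}$, shows that $\varepsilon_0$ is Gaussian.

**Step 3: Analytic dependence on the innovations.** Let $f_\varepsilon$ satisfy (A2). Let $q_1,\dots,q_L$ be real functions with $\int(1+x^2)|q_l|<\infty$ and $\int q_l=\int xq_l=0$. For small $\mathbf t\in\mathbb C^L$, put
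$$
\hat f_{\mathbf t}(u):=\prod_{j\ge0}\Big(\hat f_\varepsilon+\sum_lt_l\hat q_l\Big)(c_ju).
$$
Since $|\hat q_l(v)|\lesssim\min(v^2,1)$, factor $j$ has modulus at most $1-\frac c2\min(c_j^2u^2,1)$ and differs from one by $O(c_j^2u^2)$. The product is therefore holomorphic in $\mathbf t$. Uniformly in small $\mathbf t$, it satisfies the final bound in (14) and $|1-\hat f_{\mathbf t}(u)|\lesssim\min(u^2,1)$.

Define $f_{\mathbf t}$ by Fourier inversion, and set
$$
M_{\mathbf t}(\theta):=\frac1{2\pi}\int\frac{1-\hat f_{\mathbf t}(u)}{u^2}\,du-\int_0^\theta xf_{\mathbf t}(x)\,dx.
$$
Then $f_{\mathbf t}^{(j)}(\theta)$ and $M_{\mathbf t}(\theta)$ are analytic in $\mathbf t$. Whenever $f_\varepsilon+\sum_lt_lq_l$ is a density, they agree with the earlier definitions, because $M(0)=\mathbb E|X_0|/2$.

**Step 4: One generic law.** Let $N:=|\Pi_R|$, and fix distinct points $\vartheta_1,\dots,\vartheta_N>0$. Take $f_\varepsilon$ to be the standard normal density $\varphi$, and $q_l:=\varphi^{(2l+2)}$. At $\mathbf t=0$ the marginal density $f$ is Gaussian, and
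$$
\partial_{t_l}f_{\mathbf t}=\Big(\sum_jc_j^{2l+2}\Big)f^{(2l+2)},\qquad\partial_{t_l}M_{\mathbf t}(\theta)=\int_\theta^\infty x\,\partial_{t_l}f_{\mathbf t}(x)\,dx.
$$
We claim that, for large $L$, the real map
$$
J:\mathbf t\mapsto\big(M_{\mathbf t}(\vartheta_i),\ f_{\mathbf t}(\vartheta_i),\dots,f_{\mathbf t}^{(R-2)}(\vartheta_i)\big)_{i\le N}
$$
has surjective differential at zero.

Otherwise, some nonzero combination $\Lambda$ of the distributions $\delta_{\vartheta_i}^{(j)}$ and $x\mathbf 1(x>\vartheta_i)$ annihilates $f^{(n)}$ for every even $n\ge4$. Its even part $\Lambda_e$ then annihilates $f^{(n)}$ for all $n\ge3$. So the entire function $\Lambda_e*f$ is a polynomial. Since $\hat f$ has no zeros, $\hat\Lambda_e$ is supported at the origin, and $\Lambda_e$ is a polynomial. It vanishes near the origin and hence is zero. As $\Lambda$ is supported in $(0,\infty)$, we get $\Lambda=0$, a contradiction.

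Distinct monomials are linearly independent. By (2), the determinant
$$
\mathcal D:=\det\big(z^\pi(\vartheta_i)\big)_{i\le N,\,\pi\in\Pi_R}
$$
is therefore a nonzero rational function of the coordinates of $J$. By the claim, it is a nonzero analytic function of $\mathbf t$ near zero.

The even Hermite polynomials $q_l/\varphi$ are bounded below. So $\varphi+\sum_lt_lq_l$ is a density satisfying (A2) whenever all $t_l$ are small and positive. Choose such a $\mathbf t$ with $\mathcal D\ne0$, and call the resulting density $f_\circ$.

**Step 5: Mixtures.** Along $(1-t)f_\varepsilon+tf_\circ$, Step 3 shows that $\mathcal D$ is analytic near every $t\in[0,1]$. It is nonzero at $t=1$, so it has finitely many zeros in $[0,1]$. At all other $t$, the functions $z^\pi$ with $\pi\in\Pi_R$ are linearly independent. ∎

### C.3 Proof of Theorem 4.1

**Step 1: SGD with given multipliers.** Suppose that $k>d_R$, and choose $v\ne0$ orthogonal to every $b_{a,\pi}$. Theorem 3.1 gives $v^\top e_0/\sqrt\gamma\Rightarrow v^\top G$. This limit is nondegenerate by (8) and moment convergence.

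Now suppose that $k=d_R$, and let $T$ be regular. Let $T_r$ be the part of weight $r$ in the Taylor series of $x\mapsto T(\theta^*+\sum x_{a,\pi}b_{a,\pi})$. By Theorem 3.1,
$$
T(\theta_0)-T(\theta^*)=\sum_{r=1}^RT_r\big((y_{a,\pi,0})_{a,\pi}\big)+O_P(\sqrt\gamma).
$$
Some $\nabla T(\theta^*)^\top b_{a,\pi}$ is nonzero, so some $T_r$ with $1\le r\le R$ is nonzero. For the least such $r$,
$$
s^{-r}\{T(\theta_0)-T(\theta^*)\}\Rightarrow T_r(Y).
$$
The limit is nonconstant by Theorem 3.2. Since $s^r\gg\sqrt\gamma$, the statistic $T$ is not memory-free.

**Step 2: The best multipliers.** Since $\sum_ab_{a,\pi}=(z^\pi(\tau_i))_i$, we always have
$$
d_R\ge\operatorname{rank}\big(z^\pi(\tau_i)\big)_{i\le k,\,\pi\in\Pi_R},
$$
with equality for matched rates. The $z^\pi$ are analytic, so this rank is $\min(k,N_R)$ for almost every choice of levels. This proves part 2.

**Step 3: The batch expansion.** Put $\bar H_j:=n^{-1}\sum_{t=1}^nH_{t,j}$. At a given level, define
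$$
S_n(x):=\frac1n\sum_{t=1}^ng(\theta^*+x-X_t)-\sum_{j=0}^R(-1)^jm^{(j)}(x)\bar H_j.
$$
Lemma A.1 gives $\|S_n(0)\|_2\lesssim n^{-1/2}$. It also gives $\sup_{|x|\le1}\|S_n'(x)\|_2\lesssim n^{-1/2}$, because $g'(\theta^*+x-X_t)-K_1'(x-X_{t,1})$ is a bounded martingale difference. Integrating in $x$ yields $\sup_{|x|\le1}|S_n(x)|=O_P(n^{-1/2})$.

By the implicit function theorem, the equation
$$
m_{\tau_i}(x)+\sum_{j=1}^R(-1)^jm_{\tau_i}^{(j)}(x)\,u_j=0
$$
has a smooth solution $x=\Psi_i(u)$ near $u=0$, with $\Psi_i(0)=0$. The empirical score has slope at least $\underline\tau_i$, and $\bar H_j\to0$ in probability for $j\ge1$. Therefore
$$
\hat\theta_n=\theta^*+\Psi(\bar H_1,\dots,\bar H_R)+O_P(n^{-1/2}),\qquad\partial_j\Psi_i(0)=(-1)^{j+1}z_{j-1}(\tau_i).\tag{15}
$$
By Step 1 of Appendix C.2 and analyticity, this Jacobian has rank $\min(k,R)$ for almost every choice of levels.

**Step 4: The batch threshold.** If $k>R$, the local image of $\theta^*+\Psi$ is a submanifold of positive codimension. Some regular $T$ vanishes on it, and (15) shows that this $T$ is memory-free.

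If $k\le R$, then $u\mapsto T(\theta^*+\Psi(u))-T(\theta^*)$ has nonzero gradient for every regular $T$. Give $u_j$ weight $j$. The lowest nonzero homogeneous part $P$ of its Taylor series has some weight $r\le R$. By Step 3 of Appendix A.3,
$$
s_{1/n}^{-r}\{T(\hat\theta_n)-T(\theta^*)\}\Rightarrow P(Z_1(1),\dots,Z_R(1)).
$$

Suppose that this limit were zero almost surely. By (11) and approximation, $P$ would vanish at $\big(\int_0^1\xi^j/j!\big)_{j\le R}$ for every step function $\xi$. Let $\xi$ take arbitrary values on $R$ equal subintervals. This would give a polynomial relation among the first $R$ power sums of $R$ variables, which are algebraically independent. So the limit is not identically zero, and $T$ is not memory-free. ∎
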